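# A CONVERSE THEOREM FOR COERCIVE EVOLUTION VARIATIONAL INEQUALITIES OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a coercive continuous linear operator on an infinite dimensional real Hilbert space, and let $\partial^\alpha$ be the Caputo time derivative with zero initial data. For $0<\alpha\le1$ we prove that the variational inequality governed by $A\partial^\alpha$ is solvable for every square integrable load and every bounded closed convex set containing the origin if and only if $e^{i\pi\alpha/2}A$ is pseudo-monotone, in the sense of Brezis, on the complexified space. Solutions are always unique if and only if $e^{i\pi\alpha/2}A$ is monotone. For $\alpha>1$, Newton's equation included, every such $A$ admits a Lipschitz convex potential and a constant load for which there is no solution on any time interval.

**Mathematics Subject Classification.** 47J20, 47H05, 34G25, 34A08.

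**Keywords and phrases.** Lions-Stampacchia Theorem, evolution variational inequality, fractional derivative, pseudo-monotone operator, passivity.

## 1. INTRODUCTION AND NOTATION

Throughout, $X$ is a real Hilbert space, $T>0$, and $A\in\mathcal L(X)$ is *coercive*:
$$\langle Au,u\rangle\ge\delta\|u\|^2\quad\text{for some }\delta>0\text{ and all }u\in X.$$
For $\alpha>0$, the operator
$$I^\alpha w(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}w(s)\,ds$$
is continuous and injective on $L^2(0,T;X)$. When $u=I^\alpha w$ we write $w=\partial^\alpha u$. This is the Caputo derivative of a function with zero initial data.

Call $\varphi:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is convex, lower semicontinuous and finite at $0$. Given such a function and a load $f\in L^2(0,T;X)$, problem $\mathcal V_\alpha(A,\varphi,f)$ asks for $u\in I^\alpha L^2(0,T;X)$ such that, for almost every $t$,
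$$\langle A\partial^\alpha u(t)-f(t),v-u(t)\rangle+\varphi(v)\ge\varphi(u(t))\qquad\forall v\in X.\tag{1.1}$$
Equivalently, $f-A\partial^\alpha u\in\partial\varphi(u)$. If $\varphi$ is the indicator function of a closed convex set $K\ni0$, we write $\mathcal V_\alpha(A,K,f)$. The orders $\alpha=0$, $1$ and $2$ correspond to stationary, first order and dynamic problems.

Lions and Stampacchia [10] showed that coercivity, without any symmetry, makes the stationary problem well posed. On bounded sets, Brezis [3] obtained existence for all pseudo-monotone operators. Ernst and Théra [6] proved the converse: a continuous linear operator on a Hilbert space must be pseudo-monotone if its stationary inequalities are solvable on all nonempty bounded closed convex sets. We ask their question for (1.1).

If $A$ is symmetric, (1.1) is a gradient flow. It is well posed for $\alpha=1$ [4] and for $0<\alpha<1$ [1]; see [11] for moving constraints. Without symmetry, the customary sufficient condition is *passivity*, that is, positivity of the symbol in a right half-plane [5, 15]. In finite dimension, existence is known for complementarity problems of fractional order [14] and for Newton's equation with a convex potential [13]. Non-uniqueness is known at $\alpha=1$ for particular non-symmetric matrices [2]. Control theory also has converse passivity theorems [9], but they concern stability against all passive dynamical systems. Here the test objects are fixed convex sets, and the properties tested are existence and uniqueness.

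Let $X_{\mathbb C}$ be the complexification of $X$, with Hermitian product linear in the first variable. The real part of this product makes $X_{\mathbb C}$ a real Hilbert space. For $0<\alpha\le1$ put
$$A_\alpha=e^{i\pi\alpha/2}A,\qquad q(z)=\cos\tfrac{\pi\alpha}2\operatorname{Re}\langle Az,z\rangle-\sin\tfrac{\pi\alpha}2\,\big|\operatorname{Im}\langle Az,z\rangle\big|.$$
Then $q(z)$ is the smaller of $\operatorname{Re}\langle A_\alpha z,z\rangle$ and $\operatorname{Re}\langle A_\alpha\bar z,\bar z\rangle$. Thus $A_\alpha$ is monotone exactly when $q\ge0$. By [6], Lemma A.2, it is pseudo-monotone exactly when
$$[z_n\rightharpoonup0]\implies[\liminf_n q(z_n)\ge0].\tag{1.2}$$

For $0<\alpha\le1$ and $\dim X=\infty$, we prove that (1.2) is necessary and sufficient for the solvability of all the problems (1.1) (Thm. 3.1). For $0<\alpha\le1$ and $\dim X\ge4$, the condition $q\ge0$ is necessary and sufficient for uniqueness (Thm. 3.3). For $\alpha>1$ and $\dim X=\infty$, existence fails for every coercive $A$ (Thm. 3.2); in this range the counterexample is a finite convex potential rather than a set. In particular, Schatzman's existence theorem [13] has no extension to infinite dimension.

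The sufficiency proofs use standard monotonicity arguments, and the substance of the paper is necessity. As in the counterexamples to Peano's theorem of Yorke [16] and Godunov [7], we force a solution to issue from infinitely remote coordinates. The difficulty is to do this with one time-independent convex set, in the presence of memory, and under an arbitrarily small violation of (1.2).

## 2. A TECHNICAL PROPOSITION

Let $\alpha>0$, and let $\mu=1+i\omega$ satisfy
$$\omega\ge0,\qquad\arctan\omega+\frac{\pi\alpha}2>\frac\pi2.\tag{2.1}$$
Denote by $H$ the complex space $\ell^2$, regarded as a real Hilbert space. Real-linear maps of $\mathbb C$ act on $H$ coordinatewise. Let $Y=\mathbb R\times\ell^2(H)$, with elements $y=(c,x)$, $x=(x_k)_{k\ge1}$, and open unit ball $\mathbb B$. Set
$$D(c,x)=(c,\mu x),\qquad f_0=(\Gamma(1+\alpha),0).$$

**Proposition 2.1.** *Assume (2.1). There is a convex $C^1$ function $\Phi:\mathbb B\to\mathbb R$, with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\nabla\Phi$ Hölder continuous of exponent $1/2$, having the following property. For every $T>0$ and every measurable real function $\lambda$ with $|\lambda(t)-1|\le Ct^{\alpha/2}$ for some $C$, the equation*
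$$y=I^\alpha D\big(f_0-\lambda\nabla\Phi(y)\big)\tag{2.2}$$
*has no continuous solution $y:[0,T]\to\mathbb B$.*

The coordinate $c$ will serve as a clock. At times accumulating at $0$, the potential writes into $x_k$ a faint, normalized and shifted copy of $x_{k+1}$, and then amplifies it. Any solution would therefore carry a unit vector that has been shifted infinitely often.

*Proof.* Constants denoted by $C$, or implied by $O(\cdot)$, never depend on $k$.

**Step 1. A linear amplifier.** Stirling's formula gives, for $b>0$,
$$\arg\frac{\Gamma(b+\alpha+i\nu)}{\Gamma(b+i\nu)}\longrightarrow\pm\frac{\pi\alpha}2\quad\text{as }\nu\to\pm\infty,\tag{2.3}$$
where the argument is continuous in $\nu$ and vanishes at $\nu=0$. For $p=6\alpha+i\nu$, define
$$\kappa(r)=\frac\mu{\Gamma(\alpha)}(1-e^{-r})^{\alpha-1}e^{-(p+1-\alpha)r}\quad(r>0),\qquad\kappa(r)=0\quad(r\le0).$$
Then
$$\hat\kappa:=\int_0^\infty e^{-r}\kappa(r)\,dr=\mu\,\frac{\Gamma(p+2-\alpha)}{\Gamma(p+2)}.$$
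By (2.1) and (2.3), we may fix $\nu$ such that $\operatorname{Re}\hat\kappa<0$. The number $\gamma=-1/\hat\kappa$ has positive real part. Hence there is a symmetric positive definite real-linear map $P:\mathbb C\to\mathbb C$ with $P1=\gamma$.

Put $\sigma=\min(\alpha,1/2)$. For $r>0$ we have $|\kappa(r)|\le Cr^{\sigma-1}e^{-r}$ and $|\kappa'(r)|\le Cr^{\sigma-2}$. Consequently,
$$\int_{\mathbb R}|\kappa(s+r)-\kappa(s)|\,ds\le Cr^\sigma\qquad(0\le r\le1).\tag{2.4}$$
Identify complex numbers with real $2\times2$ matrices, and consider the resolvent kernel
$$R=\kappa-\kappa*P\kappa+\kappa*P\kappa*P\kappa-\cdots.$$
Its $n$-th term is bounded by $C^nr^{n\sigma-1}/\Gamma(n\sigma)$. Thus $R$ is continuous on $(0,\infty)$, and
$$\|R(r)\|\le Cr^{\sigma-1}e^{Cr},\qquad R+R*P\kappa=\kappa.\tag{2.5}$$
For locally bounded functions $z,g$ vanishing near $-\infty$, it follows that
$$z+\kappa*Pz=\kappa*g\implies z=R*g.\tag{2.6}$$

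The kernel $R$ is unbounded on $[1,\infty)$. Otherwise $\hat R=\int_0^\infty e^{-r}R(r)\,dr$ would exist, and (2.5) would give
$$-1=\hat\kappa\gamma=\hat R(\gamma+P\hat\kappa\gamma)=\hat R(\gamma-P1)=0.$$
Let $T_k$ be the first $r\ge1$ at which $\|R(r)\|\ge4^k$. Choose $k_0\ge2$ such that $T_k\ge4$ for $k\ge k_0$. For these $k$ there are complex numbers $d_k,d_k'$ of modulus one with
$$R(T_k)d_k=4^kd_k',\qquad\|R(r)\|\le4^k\quad(1\le r\le T_k).\tag{2.7}$$
Moreover,
$$\|R(T_k-r)-R(T_k)\|\le C4^kr^\sigma\qquad(0\le r\le1).\tag{2.8}$$
Indeed, write $R(t)=\kappa(t)-\int R(s)P\kappa(t-s)\,ds$. For the first term and for $s\le1$, use that $\kappa$ is Lipschitz on $[2,\infty)$. For $s\ge1$, use (2.4) and (2.7).

Set $\tau_{k_0-1}=-1$ and $\tau_k=\tau_{k-1}-T_k$. By (2.5), $T_k\ge k/C$, so $\tau_k\le-k^2/C$. In particular,
$$e^{\alpha\tau_{k-1}/2}\le C8^{-k}.\tag{2.9}$$

**Step 2. Convex building blocks.** Let $g$ be a strongly convex function on a Hilbert space, with $g(0)=0$ and Lipschitz gradient. Its *truncation at radius* $r$ is
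$$U(z)=\sup_{\|v\|\le L}\big(\langle v,z\rangle-g^*(v)\big),\qquad L=\sup_{\|z\|\le r+1}\|\nabla g(z)\|,$$
where $g^*$ is the Fenchel conjugate. The function $U$ is a supremum of affine functions with bounded coefficients, and it agrees with $g$ on the ball of radius $r+1$. It is Lipschitz. Being the conjugate of a strongly convex function, it also has a Lipschitz gradient.

Let $h$ be the truncation at radius $2$ of $\frac12\langle Pz,z\rangle$ on $H$. Let $L_h$ be its Lipschitz constant, and put $\rho=4\|\kappa\|_{L^1}(L_h+1)$.

On the real space $\ell^2$, let $S$ be the right shift and $\mathbf e$ the first basis vector. We use a variant of Kakutani's map [8]:
$$F(a)=\frac{2Sa+(1-\|a\|^2)\mathbf e}{1+\|a\|^2}.$$
Its first two derivatives are bounded, and
$$\|F(a)\|=1\ \text{ for all }a,\qquad F(a)=Sa\ \text{ if }\|a\|=1.\tag{2.10}$$
For a sufficiently large $N$, the functions
$$(z,z')\longmapsto N(\|z\|^2+\|z'\|^2)-\frac{\big\langle z,\,d_kF\big(\operatorname{Re}(\overline{d'_{k+1}}\,z')\big)\big\rangle}{1+\|z\|^2}$$
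are strongly convex on $H\times H$ and have Lipschitz gradients, uniformly in $k$. Let $W_k$ be their truncations at radius $\rho$. The gradient of $W_k$ in its first variable satisfies
$$\nabla_1W_k(0,z')=-d_kF\big(\operatorname{Re}(\overline{d'_{k+1}}\,z')\big)\qquad(\|z'\|\le\rho).\tag{2.11}$$

Choose smooth functions $\chi_k:\mathbb R\to[0,1]$, equal to $1$ on $[\tau_k,\tau_{k-1}]$ and supported in $[\tau_k-1,\tau_{k-1}+1]$, whose first two derivatives are uniformly bounded. Choose a smooth $\beta\ge0$ of integral one, supported in $[1/2,1]$, and set
$$\beta_k(\theta)=2^{-k}\beta\big(2^k(\theta-\tau_k)\big),\qquad\text{so that }\int\beta_k=4^{-k}.$$
For $\theta\in\mathbb R$ and $z\in\ell^2(H)$, define
$$V(\theta,z)=\sum_{k\ge k_0}\big(\chi_k(\theta)h(z_k)+\beta_k(\theta)W_k(z_k,z_{k+1})\big).$$
At most three of the coefficients are non-zero at any $\theta$. The partial gradient $\nabla_{z_k}V$ depends only on $\theta,z_{k-1},z_k,z_{k+1}$. It is Lipschitz in these variables, uniformly in $k$, and
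$$\|\nabla_{z_k}V\|\le L_h+C2^{-k}.\tag{2.12}$$

**Step 3. The potential.** Set $\Psi(c,x)=0$ for $c\le0$, and
$$\Psi(c,x)=c^{11}V(\theta,e^{-p\theta}x),\qquad\theta=\alpha^{-1}\log c,\qquad\text{for }c>0.$$
Since $|e^{-p\theta}|=c^{-6}$, we have
$$\nabla_x\Psi(c,x)=e^{(p-\alpha)\theta}\,\nabla_zV(\theta,e^{-p\theta}x).\tag{2.13}$$

Each term of $\Psi$ has the form $m(c)U(z)$, where $z=e^{-p\theta}x$ and $U$ is one of our truncations. By (2.9), $|\beta_k''(\theta)|\le C/c$. Therefore, on $\mathbb B\cap\{c>0\}$,
$$|m|\le Cc^{11},\qquad|m'|\le Cc^{10},\qquad|m''|\le Cc^8.$$
On the same set, the map $(c,x)\mapsto z$ and its first two derivatives are bounded by $Cc^{-6}$, $Cc^{-7}$ and $Cc^{-8}$ respectively. It follows that $|\Psi|\le Cc^5$, that $\|\nabla\Psi\|\le Cc^4$, and that the local Lipschitz constant of $\nabla\Psi$ is at most $Cc^{-3}$. In particular, $\Psi$ is $C^1$ on $\mathbb B$.

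Consider two points of $\mathbb B$ at distance $d$, and let $c>0$ be the larger of their first coordinates. If $d\ge c^6/2$, the two gradients differ by at most $Cc^4$. If $d<c^6/2$, they differ by at most $Cc^{-3}d$. Both bounds are $O(d^{1/2})$.

Finally, each term of index $k$ is a supremum of smooth functions $m(c)(\langle v,z\rangle-b)$ with $v$ and $b$ uniformly bounded. Their Hessians on $\mathbb B$ are $O(c^2)$ and vanish unless $c>0$ and $\theta\le\tau_{k-1}+1$. They are thus $O(e^{2\alpha\tau_{k-1}})$, which is summable in $k$. Hence
$$\Phi(y)=\Psi(y)+\tfrac\Lambda2\|y\|^2$$
is convex on $\mathbb B$ for a suitable $\Lambda>0$, and it has the required regularity.

**Step 4. First estimates on a solution.** Suppose that $y=(c,x)$ solves (2.2). Then $y(t)=O(t^\alpha)$, so $\nabla\Phi(y(t))=O(t^{\alpha/2})$ and
$$c(t)=t^\alpha\big(1+O(t^{\alpha/2})\big).$$
Write $t=e^\tau$ and $\theta=\alpha^{-1}\log c(t)$. On some half-line $\tau\le\tau_*$ we have
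$$|\theta-\tau|+|\lambda-1|\le Ce^{\alpha\tau/2}.\tag{2.14}$$
Put $z(\tau)=e^{-p\tau}x(e^\tau)$. Substituting $s=te^{-r}$ in the integral defining $I^\alpha$, and using (2.13), we obtain
$$z_k=-\kappa*\eta_k,\qquad\eta_k=\lambda\Big(e^{(p-\alpha)(\theta-\tau)}\nabla_{z_k}V\big(\theta,e^{p(\tau-\theta)}z\big)+\Lambda e^{\alpha\tau}z_k\Big).\tag{2.15}$$
Decrease $\tau_*$ so that $|\lambda e^{(p-\alpha)(\theta-\tau)}|\le2$ and $|\lambda|\Lambda e^{\alpha\tau}\|\kappa\|_{L^1}\le1/2$ for $\tau\le\tau_*$. From now on, $k$ is sufficiently large.

If $\tau\le\tau_k$, then (2.9) and (2.14) give $\theta<\tau_k+2^{-k-1}$, whence $\beta_k(\theta)=\beta_{k-1}(\theta)=0$. Since $\nabla h(0)=0$ and $\chi_k$ has compact support, we get
$$\|x_k\|\le M_k\,I^\alpha\|x_k\|\quad\text{on }[0,e^{\tau_k}]$$
for some finite $M_k$. Iterating this inequality shows that $x_k$ vanishes there. Thus
$$z_k=\eta_k=0\quad\text{on }(-\infty,\tau_k].\tag{2.16}$$
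In particular, $z_k$ is bounded on $(-\infty,\tau_*]$. On this half-line, (2.12) and (2.15) yield
$$\sup\|z_k\|\le2\|\kappa\|_{L^1}(L_h+1)+\tfrac12\sup\|z_k\|.$$
So $\|z_k\|\le\rho$ and $\|\eta_k\|\le C$. Together with (2.4), this gives
$$\|z_k(\tau)\|\le\rho,\qquad\|z_k(\tau)-z_k(\tau-r)\|\le Cr^\sigma\qquad(\tau\le\tau_*,\ 0\le r\le1).\tag{2.17}$$
We may now replace $\theta$ by $\tau$ and $\lambda$ by $1$ in (2.15), at the price of (2.14). On $[\tau_k,\tau_{k-1}]$ we find
$$\eta_k=\nabla h(z_k)-g_k+O(e^{\alpha\tau/2}),\qquad g_k:=-\beta_k(\tau)\nabla_1W_k(z_k,z_{k+1}).\tag{2.18}$$

**Step 5. The contradiction.** Define real sequences
$$a_k=\operatorname{Re}\big(\overline{d_k'}\,z_k(\tau_{k-1})\big),\qquad b_k=F(a_{k+1}).$$
Let $\Delta$ be the largest subinterval of $[\tau_k,\tau_{k-1}]$ containing $\tau_k$ on which $\|z_k\|\le2$. There $\nabla h(z_k)=Pz_k$. By (2.6), (2.7), (2.9), (2.16) and (2.18),
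$$z_k=R*g_k+O(4^ke^{\alpha\tau_{k-1}/2})=R*g_k+O(2^{-k})\quad\text{on }\Delta.\tag{2.19}$$
As $\|g_k\|\le C2^{-k}$, we have $z_k=O(2^{-k})$ on $\Delta\cap[\tau_k,\tau_k+1]$. On the support of $\beta_k$, (2.17) gives $z_{k+1}=z_{k+1}(\tau_k)+O(2^{-\sigma k})$. Hence, by (2.11),
$$g_k=\beta_k\big(d_kb_k+O(2^{-\sigma k})\big)\quad\text{on }\Delta.\tag{2.20}$$
Splitting the integral at $\tau-r=1$ and using (2.7), we also have
$$\int\|R(\tau-r)\|\,\beta_k(r)\,dr\le1+C2^{-k}\qquad(\tau\le\tau_{k-1}).$$
Since $\|b_k\|=1$, it follows that $\|z_k\|\le1+C2^{-\sigma k}<2$ on $\Delta$. By continuity, $\Delta=[\tau_k,\tau_{k-1}]$.

Evaluate (2.19) at $\tau_{k-1}=\tau_k+T_k$. Since $b_k$ is real, relations (2.7), (2.8) and (2.20) give
$$z_k(\tau_{k-1})=d_k'b_k+O(2^{-\sigma k}).$$
Thus $a_k=b_k+O(2^{-\sigma k})$. Applying the Lipschitz map $F$ and using (2.10), we obtain
$$b_{k-1}=Sb_k+O(2^{-\sigma k}).$$
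As $S$ is an isometry, $\|b_k-S^nb_{k+n}\|\le C2^{-\sigma k}$ for every $n$. But $S^nb_{k+n}\rightharpoonup0$ as $n\to\infty$. Therefore $1=\|b_k\|\le C2^{-\sigma k}$ for all large $k$, which is impossible. $\square$

The next lemma places this model inside $X$. Its proof adapts the recursive orthogonalization of [6], Proposition 2.1.

**Lemma 2.2.** *Let $\dim X=\infty$ and let $A$ be coercive. Suppose either that $\alpha>1$, or that $0<\alpha\le1$ and (1.2) fails. Then there are $\omega$ satisfying (2.1) and a continuous linear map $J:Y\times\mathbb R\to X$ such that*
$$J^*A^{-1}J(y,s)=(Dy,s).\tag{2.21}$$

*Proof.* For a coercive operator $B$, split $\langle Bx,y\rangle=[x,y]+\{x,y\}$ into its symmetric and skew parts. The first is an equivalent scalar product, and
$$\langle B(x+iy),x+iy\rangle=[x,x]+[y,y]-2i\{x,y\}.$$
Suppose that, for some $\omega\ge0$,
$$2|\{x,y\}|>\omega\big([x,x]+[y,y]\big).\tag{2.22}$$
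Then $x,y$ span a plane, and the $[\cdot,\cdot]$-area of their parallelogram is at most $\frac12([x,x]+[y,y])$. So this plane has a $[\cdot,\cdot]$-orthonormal basis $x',y'$ with $\{x',y'\}>\omega$.

Take $B=A^{-1}$. We claim that, for some $\omega$ satisfying (2.1), every closed subspace $N$ of finite codimension contains a $[\cdot,\cdot]$-orthonormal pair whose skew product is exactly $\omega$. For $\alpha>1$ this is clear with $\omega=0$.

For $\alpha\le1$, choose $z_n\rightharpoonup0$ with $q(z_n)\le-\varepsilon<0$, and write $Az_n=x_n+iy_n$. These vectors are bounded and weakly null, and $\langle BAz_n,Az_n\rangle=\overline{\langle Az_n,z_n\rangle}$. Hence, for some $\omega>\cot(\pi\alpha/2)$,
$$2|\{x_n,y_n\}|\ge\omega\big([x_n,x_n]+[y_n,y_n]\big)+\varepsilon/2.$$
This $\omega$ satisfies (2.1). The distances of $x_n$ and $y_n$ to $N$ tend to zero. So $N$ contains a pair satisfying (2.22), and thus a pair $x',y'$ as above. Pick a $[\cdot,\cdot]$-unit vector $v\in N$ with $[v,x']=[v,y']=\{x',v\}=0$. Rotating $y'$ towards $v$ lowers $\{x',y'\}$ to $\omega$, which proves the claim.

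Now choose successively two $[\cdot,\cdot]$-unit vectors, and then infinitely many such pairs. At each stage, work in the subspace orthogonal, for both forms, to all vectors already chosen. Let $J$ send the two real basis vectors of $Y\times\mathbb R$ to the first two vectors. Let it send the elements $1,i$ of each complex coordinate line to one of the pairs. Then $J$ is continuous and satisfies (2.21). $\square$

## 3. THE MAIN RESULTS

**Theorem 3.1.** *Let $X$ be an infinite dimensional real Hilbert space, let $A\in\mathcal L(X)$ be coercive, and let $0<\alpha\le1$. The following statements are equivalent.*

- (i) *$e^{i\pi\alpha/2}A$ is pseudo-monotone on $X_{\mathbb C}$.*
- (ii) *$\mathcal V_\alpha(A,\varphi,f)$ has a solution for every admissible $\varphi$ and every $f\in L^2(0,T;X)$.*
- (iii) *$\mathcal V_\alpha(A,\varphi,f)$ has a solution for every Lipschitz convex $\varphi:X\to\mathbb R$ and every constant $f$.*
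- (iv) *$\mathcal V_\alpha(A,K,f)$ has a solution for every bounded closed convex set $K\ni0$ and every constant $f$.*

*If (i) fails, the data in (iii) and (iv) can be chosen so that there is no solution for any $T>0$. The set $K$ can be chosen with nonempty interior and with a $C^1$ boundary near $0$.*

*Proof.* (i) $\Rightarrow$ (ii). Subtracting an affine minorant from $\varphi$ and modifying $f$, we may assume that $\varphi\ge0$. Let $\varphi_n$ be the Moreau envelope of $\varphi$ with parameter $1/n$. The equation
$$Aw_n+\nabla\varphi_n(I^\alpha w_n)=f$$
has a solution in $L^2(0,T;X)$ by the contraction principle. Indeed, $\nabla\varphi_n$ is Lipschitz, and $I^\alpha$ has norm at most $M^{-\alpha}$ for the weight $e^{-2Mt}$.

Put $u_n=I^\alpha w_n$ and $\xi_n=f-Aw_n$. Since $0\le\varphi_n\le\varphi$, Lemma A.3 gives
$$\delta\|w_n\|_{L^2}^2\le\|f\|_{L^2}\|w_n\|_{L^2}+e^T\varphi(0).$$
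Along a subsequence, $w_n\rightharpoonup w$, $u_n\rightharpoonup u=I^\alpha w$ and $\xi_n\rightharpoonup\xi=f-Aw$. By Lemma A.2(b),
$$\limsup_n\int_0^Te^{-2t}\langle\xi_n-\xi,u_n-u\rangle\,dt\le0.$$
We also have $\xi_n\in\partial\varphi(u_n-\xi_n/n)$ almost everywhere, and $\xi_n/n\to0$ in $L^2$. The operator induced by $\partial\varphi$ on the weighted $L^2$ space is maximal monotone, so its graph is closed under weak limits satisfying the last inequality ([4], Ex. 2.3.3 and Prop. 2.5). Hence $\xi\in\partial\varphi(u)$ almost everywhere.

Clearly (ii) implies (iii) and (iv). Suppose now that (i) fails. Take $J$ from Lemma 2.2 and $\Phi$ from Proposition 2.1, and write $J^*u=(Qu,l(u))\in Y\times\mathbb R$.

*Failure of (iii).* Let $L$ be a Lipschitz constant of $\Phi$, and set
$$\varphi(u)=\inf_{y\in\mathbb B}\big(\Phi(y)+L\|Qu-y\|\big),\qquad f=J(f_0,0).$$
The function $\varphi$ is convex and Lipschitz, and it equals $\Phi\circ Q$ near $0$. Let $u=I^\alpha w$ be a solution. Since the subgradients of $\varphi$ are bounded, so is $w$. Thus $u$ is continuous and $u(0)=0$. For small $t$, with $y=Qu$, we have
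$$Aw=J(f_0-\nabla\Phi(y),0).$$
By (2.21), $y$ solves (2.2) with $\lambda=1$ on a short interval. This contradicts Proposition 2.1.

*Failure of (iv).* Fix $r>0$ with $r\|Q\|<1$, and set
$$K=\{u\in X:\ \|u\|\le r,\ \Phi(Qu)\le l(u)\},\qquad f=J(f_0,-1).$$
The gradient of $\Phi\circ Q-l$ is $J(\nabla\Phi(Qu),-1)$. It never vanishes, because $J$ is injective by (2.21). So $K$ has all the stated properties.

Let $u=I^\alpha w$ be a solution. By Lemma A.3, $\langle f-Aw,w\rangle\ge0$ almost everywhere, whence $\|w\|\le\|f\|/\delta$. After shortening the interval, we may assume that $\|u\|<r$. With $y=Qu$, the inclusion (1.1) becomes
$$f-Aw=\lambda J(\nabla\Phi(y),-1),\qquad\lambda\ge0,\qquad d:=l(u)-\Phi(y)\ge0,\qquad\lambda d=0.$$
Applying $J^*A^{-1}$, we see that $y$ satisfies (2.2) and that $l(w)=\lambda-1$. It remains to estimate $\lambda$.

Shorten the interval again. Lemma A.4 gives $\Phi(y)=I^\alpha g$ with $|g(t)|\le Ct^{\alpha/2}\le1/2$. Thus $d=I^\alpha(\lambda-1-g)$. Lemma A.2(a), applied to the identity of $\mathbb R$, yields
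$$0\le\int e^{-2t}(\lambda-1-g)\,d\ dt=-\int e^{-2t}(1+g)\,d\ dt.$$
Hence $d=0$, and so $\lambda=1+g$. Proposition 2.1 is again contradicted. $\square$

**Theorem 3.2.** *Let $X$ be an infinite dimensional real Hilbert space, let $A\in\mathcal L(X)$ be coercive, and let $\alpha>1$. There are a Lipschitz convex function $\varphi:X\to\mathbb R$, of class $C^1$ near $0$, and a constant $f$ such that $\mathcal V_\alpha(A,\varphi,f)$ has no solution for any $T>0$.*

*Proof.* Lemma 2.2 and Proposition 2.1 apply, and the argument for the failure of (iii) did not use $\alpha\le1$. $\square$

For $\alpha=2$ and $A$ the identity, this gives a convex potential for which the Cauchy problem
$$u''+\nabla\varphi(u)=f,\qquad u(0)=u'(0)=0$$
has no local solution. The obstruction involves neither impacts nor unbounded forces.

We turn to uniqueness, where four dimensions suffice for a counterexample.

**Theorem 3.3.** *Let $X$ be a real Hilbert space of dimension at least four, let $A\in\mathcal L(X)$ be coercive, and let $0<\alpha\le1$. The following statements are equivalent.*

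- (i) *$e^{i\pi\alpha/2}A$ is monotone on $X_{\mathbb C}$.*
- (ii) *$\mathcal V_\alpha(A,\varphi,f)$ has exactly one solution for every admissible $\varphi$ and every $f\in L^2(0,T;X)$.*
- (iii) *$\mathcal V_\alpha(A,K,f)$ has at most one solution for every compact convex set $K\ni0$ and every continuous $f$.*

*Proof.* (i) $\Rightarrow$ (ii). The existence proof in Theorem 3.1 is valid in any dimension. If $I^\alpha w_1$ and $I^\alpha w_2$ are solutions, the monotonicity of $\partial\varphi$ gives $\langle A(w_1-w_2),I^\alpha(w_1-w_2)\rangle\le0$ almost everywhere. By Lemma A.2(a), $w_1=w_2$.

(ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i). Suppose that $q$ takes a negative value. Then (2.22) holds for some pair, with $B=A$ and with $\cot(\pi\alpha/2)$ in place of $\omega$. We can therefore identify a plane $E\subset X$ with $\mathbb C$ in such a way that
$$\langle Ax,x'\rangle=(\mu x)\cdot x'\qquad(x,x'\in E),$$
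where $\mu=1+i\omega$ satisfies (2.1) and the dot is the Euclidean product of $\mathbb C$. By coercivity, $X=E\oplus(AE)^\perp$. Choose independent vectors $v_1,v_2\in(AE)^\perp$.

By (2.3), there is $p=2+i\nu$ for which $\gamma=-\mu\,\Gamma(p+1)/\Gamma(p+1-\alpha)$ has positive real part. For small $\varepsilon>0$, define
$$x(t)=\varepsilon t^p,\qquad\eta(t)=-\mu\,\partial^\alpha x(t)=\varepsilon\gamma t^{p-\alpha},\qquad b(t)=\eta(t)\cdot x'(t),$$
$$c(t)=tv_1+t^2v_2,\qquad u_\pm(t)=c(t)\pm x(t).$$
Let $K$ be the convex hull of $u_+([0,T])\cup u_-([0,T])$. It is compact and contains $0$. Choose a continuous function $m:[0,T]\to E^\perp$ with
$$\langle m(t),v_1\rangle=2t-b(t),\qquad\langle m(t),v_2\rangle=-1,$$
and take the continuous load $f=A\partial^\alpha c+m$.

For $u,\tilde u\in\{u_+,u_-\}$ and $r,t\in[0,T]$, we compute
$$\langle f(t)-A\partial^\alpha u(t),\tilde u(r)-u(t)\rangle=-(r-t)^2-b(t)(r-t)+\eta(t)\cdot\big(\pm x(r)-x(t)\big),\tag{3.1}$$
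with the plus sign exactly when $\tilde u=u$. Both $\eta$ and $x''$ are $O(\varepsilon)$. For small $\varepsilon$, Taylor's formula therefore gives
$$\big|\eta(t)\cdot(x(r)-x(t))-b(t)(r-t)\big|\le\tfrac12(r-t)^2.$$
So (3.1) is non-positive when the sign is plus. When the sign is minus, it is at most
$$-\tfrac12(r-t)^2-2b(t)(r-t)-2\eta(t)\cdot x(t)\le2b(t)^2-2\eta(t)\cdot x(t).$$
Here $b(t)^2\le C\varepsilon^4t^{6-2\alpha}$, while $\eta(t)\cdot x(t)=\varepsilon^2(\operatorname{Re}\gamma)\,t^{4-\alpha}$. This bound too is non-positive on $[0,T]$ for small $\varepsilon$. Hence $u_+$ and $u_-$ are distinct solutions of $\mathcal V_\alpha(A,K,f)$. $\square$

The three theorems assign two critical orders to a coercive operator. Let $\vartheta$ be the supremum of $|\arg\langle Az,z\rangle|$ over the unit vectors of $X_{\mathbb C}$. Let $\vartheta_e$ be the supremum of $\limsup_n|\arg\langle Az_n,z_n\rangle|$ over weakly null sequences of unit vectors. By coercivity, $0\le\vartheta_e\le\vartheta<\pi/2$. Put
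$$\alpha_u=1-\frac{2\vartheta}\pi,\qquad\alpha_e=1-\frac{2\vartheta_e}\pi.$$
Since $q(z)=|\langle Az,z\rangle|\cos\big(\frac{\pi\alpha}2+|\arg\langle Az,z\rangle|\big)$, we obtain the following classification.

**Corollary 3.4.** *Let $A$ be a coercive continuous linear operator on an infinite dimensional real Hilbert space. Consider all the problems $\mathcal V_\alpha(A,\varphi,f)$ with $\varphi$ admissible and $f\in L^2(0,T;X)$.*

- *If $0<\alpha\le\alpha_u$, each of them has exactly one solution.*
- *If $\alpha_u<\alpha\le\alpha_e$, each of them has a solution, and some have several.*
- *If $\alpha>\alpha_e$, some of them have no solution.*

*The critical orders of $A$ and $A^*$ coincide.*

## A. APPENDIX

We first note that the inequalities $0<\alpha_u\le\alpha_e\le1$ are the only restrictions on the critical orders.

**Example A.1.** Regard the complex space $\ell^2$ as a real space, and let $A(x_n)=((1+i\omega_n)x_n)$, where $(\omega_n)$ is a bounded real sequence. The complexification of $A$ is diagonal in an orthonormal basis, with eigenvalues $1\pm i\omega_n$. Hence
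$$\alpha_u=1-\tfrac2\pi\arctan\sup_n|\omega_n|,\qquad\alpha_e=1-\tfrac2\pi\arctan\limsup_n|\omega_n|.$$

The remaining lemmas use classical tools of fractional calculus [12]; inequalities like that of Lemma A.3 appear in [1]. In all of them $0<\alpha\le1$. A function $g\in L^2(0,T;X)$ is extended by zero, and $\hat g$ denotes its Laplace transform. The transform of $I^\alpha g$ is $\zeta^{-\alpha}\hat g(\zeta)$.

**Lemma A.2.** *For coercive $A$, put $\mathcal E(g)=\int_0^Te^{-2t}\langle Ag,I^\alpha g\rangle\,dt$.*

- (a) *If $q\ge0$, then $\mathcal E(g)>0$ for every $g\ne0$.*
- (b) *If (1.2) holds and $g_n\rightharpoonup0$ in $L^2(0,T;X)$, then $\liminf_n\mathcal E(g_n)\ge0$.*

*Proof.* Write $\zeta=1+is$, $\phi=\alpha\arg\zeta$ and $\phi_0=\pi\alpha/2$, so that $|\phi|<\phi_0\le\pi/2$. Plancherel's theorem gives
$$\mathcal E(g)=\frac1{2\pi}\int_{\mathbb R}|\zeta|^{-\alpha}\operatorname{Re}\big(e^{i\phi}\langle A\hat g(\zeta),\hat g(\zeta)\rangle\big)\,ds.$$
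With $\pm$ the sign of $\phi$, we have $e^{i\phi}\sin\phi_0=\sin(\phi_0-|\phi|)+e^{\pm i\phi_0}\sin|\phi|$. Hence
$$\sin\phi_0\,\operatorname{Re}\big(e^{i\phi}\langle Az,z\rangle\big)\ge\delta\sin(\phi_0-|\phi|)\,\|z\|^2+\sin|\phi|\;q(z).$$
This proves (a). With $q_-=\max(-q,0)$, it also gives
$$2\pi\,\mathcal E(g_n)\ge-\int_{\mathbb R}|\zeta|^{-\alpha}q_-(\hat g_n(\zeta))\,ds.$$
In case (b), the vectors $\hat g_n(\zeta)$ are uniformly bounded, and weakly null for each $s$. By (1.2) and dominated convergence, the integral over $|s|\le M$ tends to zero. The remainder is at most $CM^{-\alpha}\|g_n\|_{L^2}^2$. Letting $M\to\infty$ proves (b). $\square$

**Lemma A.3.** *Let $\psi\ge0$ be admissible, let $w,\xi\in L^2(0,T;X)$, and suppose that $\xi\in\partial\psi(I^\alpha w)$ almost everywhere. Then*
$$\int_0^T\langle\xi,w\rangle\,dt\ge-e^T\psi(0).$$
*If $\psi$ is an indicator function, then $\langle\xi,w\rangle\ge0$ almost everywhere.*

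*Proof.* Let $u=I^\alpha w$, with $u=0$ at negative times. The function $\psi(u)$ is integrable on $(0,T)$, since $0\le\psi(u)\le\psi(0)+\langle\xi,u\rangle$. Write $(1-r)^\alpha=1-\sum_{j\ge1}c_jr^j$, where $c_j\ge0$ and $\sum c_j=1$. Consider the Grünwald-Letnikov quotients
$$w_h(t)=h^{-\alpha}\sum_jc_j\big(u(t)-u(t-jh)\big).$$
Their transforms are $(1-e^{-h\zeta})^\alpha(h\zeta)^{-\alpha}\hat w(\zeta)$. On $\operatorname{Re}\zeta=1$, the multiplier is bounded by $1$ and tends to $1$ as $h\to0$. So $w_h\to w$ in $L^2(0,T;X)$. The subgradient inequality gives
$$\langle\xi(t),w_h(t)\rangle\ge h^{-\alpha}\sum_jc_j\big(\psi(u(t))-\psi(u(t-jh))\big).$$
For an indicator function the right-hand side vanishes, which proves the second assertion. In general, its integral over $(0,T)$ is at least
$$-\psi(0)h^{-\alpha}\sum_jc_j\min(jh,T)\ge-e^T\psi(0)h^{-\alpha}\sum_jc_j(1-e^{-jh}).$$
The last sum equals $(1-e^{-h})^\alpha\le h^\alpha$, and the first assertion follows. $\square$

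**Lemma A.4.** *Let $\Phi:\mathbb B\to\mathbb R$ have a $1/2$-Hölder gradient, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $y=I^\alpha v$, where $\|v\|\le M$ almost everywhere and $MT^\alpha<\Gamma(1+\alpha)$. Then $\Phi(y)=I^\alpha g$ for some $g$ with $|g(t)|\le Ct^{\alpha/2}$.*

*Proof.* Assume first that $v$ is smooth and vanishes near $0$. With $y=0$ at negative times, we have
$$\|y(t)-y(t-r)\|\le CM\min(r,t)^\alpha\qquad(r>0).$$
In particular, $|\langle\nabla\Phi(y(t)),v(t)\rangle|\le Ct^{\alpha/2}$. For $\alpha=1$, the chain rule concludes.

For $\alpha<1$, apply Marchaud's formula
$$\partial^\alpha k(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{k(t)-k(t-r)}{r^{1+\alpha}}\,dr$$
to the $C^1$ functions $y$ and $\Phi(y)$. With $g=\partial^\alpha\Phi(y)$, Taylor's formula yields
$$\big|g(t)-\langle\nabla\Phi(y(t)),v(t)\rangle\big|\le C\int_0^\infty\frac{\min(r,t)^{3\alpha/2}}{r^{1+\alpha}}\,dr\le Ct^{\alpha/2}.$$
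The constants depend only on $\alpha$, $M$ and $\Phi$.

In general, approximate $v$ in $L^2$ by such smooth functions $v_n$ with $\|v_n\|\le M$. Then $\Phi(I^\alpha v_n)\to\Phi(y)$ in $L^2$, and any weak limit point of the corresponding functions $g_n$ has the required properties. $\square$
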